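# When do robust scoring rules exist?

Claude

*Autonomous unpublished manuscript*

## Abstract

A scoring rule is robust if a subject who can pay for information strictly prefers, whatever his prior, to stay uninformed and report that prior. Tsakas (2018) proved existence for two states and posterior-separable costs. We give a necessary and sufficient condition for every finite state space and every nonnegative cost function under which staying uninformed is free. With two states it reduces to a covering condition on intervals. With three or more states, posterior-separability is not sufficient: we exhibit such a cost, smooth at full-support beliefs, that admits no robust rule with finite payments. Finally, we study costs that are concave in the prior. For these costs, on a finite state space, some rule is robust if and only if the quadratic rule with small stakes is. On a Polish state space, a test on pairs of states decides whether there is a robust rule with a continuous expected score.

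KEYWORDS: Belief elicitation, rational inattention, robust scoring rules, posterior-separability, multinomial beliefs.

JEL CODES: C91, D81, D82, D83.

## 1. Introduction

Paying someone for an accurate forecast gives him a reason to learn before he answers. This is a problem for an experimenter who wants to measure what people already believe, since her subjects then cease to represent the population from which they were drawn. Tsakas (2018, 2020) calls a scoring rule *robust* if it makes both truthful reporting and the refusal of all information strictly optimal at every prior.

The main theorem of Tsakas (2018), to which our references to numbered results apply, states that a robust rule exists if there are two states and the cost of information is posterior-separable. His Section 7 leaves two questions open. *What happens without posterior-separability? And does the theorem hold with more than two states?* He observes that it does hold if the function that generates the cost has finite slopes at the boundary of the simplex. We answer both questions.

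Our main result characterizes existence on every finite state space, assuming only that costs are nonnegative and that staying uninformed is free (Theorem 1). Suppose that the effect of an experiment on a population's beliefs can be imitated by buying other experiments, discarding information, and moving beliefs directly at a charge per unit of distance. A robust rule exists if and only if, for some schedule of charges, no informative coin flip between two posteriors can be imitated at vanishing cost. A bounded robust rule exists if and only if a constant charge suffices. With two states the condition says that no interval of beliefs can be covered at vanishing cost by value-of-information curves (Theorem 2). Tsakas's theorem is an immediate consequence.

The answer to the second question is negative. For three or more states we write down a posterior-separable cost under which every proper scoring rule with finite payments induces learning at some full-support prior (Theorem 3). Existence is restored by an axiom on conditioning that holds trivially with two states (Proposition 2).

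We then consider costs that, for each experiment, are concave in the prior. These include entropic costs and costs that come from a price list for experiments. Here it is enough to compare the cost with the variance of the posterior at fifty-fifty priors on pairs of states. On a finite state space, the quadratic rule with small stakes is robust whenever any rule is. On a Polish state space, a locally uniform version of the same test characterizes the existence of a robust rule with a continuous expected score (Theorem 4).

Apart from Tsakas, two lines of work are particularly close. Müller-Itten, Armenter and Stangebye (2023) construct, under structural assumptions on the cost, menus from which agents with different priors self-select without learning, and they apply these to belief elicitation. We ask instead exactly which costs permit a robust rule. Zhong (2020) and Bloedel and Zhong (2021) study the cheapest way to produce an experiment by sequentially buying and discarding information, and we borrow these two operations from them. They do not suffice to decide our question, as the cost in Theorem 3 shows.

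Section 2 sets out the model and Section 3 gives the characterization. Section 4 treats multinomial beliefs, Section 5 treats costs that are concave in the prior, and Section 6 is a discussion. Full proofs are in the Appendix.

## 2. Preliminaries

**Proper scoring rules.** Until Section 5, $\Omega$ is a finite set of at least two states. Let $\Delta\subset\mathbb R^\Omega$ be the simplex of beliefs, with the Euclidean norm, and let $\delta_\omega$ be the belief that is certain of $\omega$. A *scoring rule* pays a risk-neutral subject $S_r(\omega)\in\mathbb R$ when he reports $r\in\Delta$ and the state is $\omega$. It is *proper* if $\mathbb E_\mu(S_\mu)>\mathbb E_\mu(S_r)$ whenever $r\ne\mu$. Its *expected score* is $\phi(\mu):=\mathbb E_\mu(S_\mu)$.

A function $\phi:\Delta\to\mathbb R$ is the expected score of a proper rule if and only if it is strictly convex and has a subgradient $v_r$ at every $r\in\Delta$ (McCarthy, 1956; Savage, 1971). One may then take
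$$S_r(\omega)=\phi(r)+v_r\cdot(\delta_\omega-r).\tag{1}$$
A convex function on $\Delta$ is upper semicontinuous (Rockafellar, 1970, Theorem 10.2), so it is continuous if it has subgradients everywhere. With two states every proper rule is bounded, because its slopes lie between those at the endpoints.

**Costly attention.** An *attention strategy* at the prior $\mu$ is a distribution $\pi$ of posteriors with mean $\mu$. These strategies form the set $\Pi(\mu)$. We write $\hat\mu$ for the point mass at $\mu$, and call every other strategy *informative*. The cost of $\pi$ is $C(\pi)\in[0,\infty]$. Our only standing assumption is that $C(\hat\mu)=0$ for all $\mu$.

The cost is *posterior-separable* if there is a strictly concave $K:\Delta\to\mathbb R$ such that
$$C(\pi)=K(\mu)-\langle K,\pi\rangle\qquad\text{for all }\mu\text{ and all }\pi\in\Pi(\mu),$$
where $\langle K,\pi\rangle:=\int K\,d\pi$. With two states, this is equivalent to the three axioms of Tsakas's theorem (Tsakas, 2018, Lemma 1).

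**Cost-benefit analysis.** The benefit of $\pi\in\Pi(\mu)$ is $B_\phi(\pi):=\langle\phi,\pi\rangle-\phi(\mu)$.

**Definition 1** (Tsakas, 2018). A proper scoring rule is *robust* if $B_\phi(\pi)<C(\pi)$ for every informative $\pi$. ◁

For a proper rule, $0<B_\phi(\pi)<\infty$ whenever $\pi$ is informative. Hence, if $B_\phi\le C$, halving the payments yields a robust rule. Likewise, a bounded robust rule can be scaled down and translated so that it pays in $[0,1]$.

## 3. Main result

### 3.1. Axioms

When a unit mass of subjects with prior $\mu$ uses $\pi\in\Pi(\mu)$, the distribution of beliefs in the population changes by the signed measure $[\pi]:=\pi-\hat\mu$. We ask how cheaply the same change could be produced in other ways. A *tariff* is any function $L:\Delta\to[1,\infty)$. Given a tariff, consider three kinds of moves.

| Move | Effect | Price |
|---|---|---|
| Learning according to $\pi$ | $[\pi]$ | $C(\pi)$ |
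| Forgetting the outcome of $\pi$ | $-[\pi]$ | $0$ |
| Shifting a belief from $\nu$ to $\mu$ | $\hat\mu-\hat\nu$ | $L(\mu)\lVert\mu-\nu\rVert$ |

A *plan* is a finite, possibly empty, list of moves with positive weights. Its effect and its price are the corresponding weighted sums. Let $R_L(m)$ be the infimum of the prices of plans with effect $m$. Finally, let $\pi_{\mu\nu}:=\frac12\hat\mu+\frac12\hat\nu$ be the coin flip between the posteriors $\mu$ and $\nu$.

$(A_1)$ NO FREE REPLICATION UNDER $L$: $R_L([\pi_{\mu\nu}])>0$ for all $\mu\neq\nu$.

To see what the axiom excludes, let $C$ be the square of a posterior-separable cost. For $\pi\in\Pi(\mu)$, the strategy $\varepsilon\pi+(1-\varepsilon)\hat\mu$, used with weight $1/\varepsilon$, has effect $[\pi]$ and price $\varepsilon C(\pi)$. Thus $(A_1)$ fails under every tariff, although all information is costly.

### 3.2. Existence

**Theorem 1** (Main result). *Let $\Omega$ be finite.*

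*(i) A robust scoring rule exists if and only if $(A_1)$ holds under some tariff.*

*(ii) A bounded robust scoring rule exists if and only if $(A_1)$ holds under the tariff $L\equiv1$.*

SKETCH OF THE PROOF AND INTUITION. An expected score assigns a value to every change in the distribution of beliefs. It deters learning if learning is worth no more than its price. It is convex if forgetting has no positive value. It has finite slopes if shifts are worth no more than some tariff. Formally, let $\Phi_L$ be the set of convex functions $\phi:\Delta\to\mathbb R$ that satisfy $B_\phi\le C$ and have, at each $\mu$, a subgradient of norm at most $L(\mu)$.

**Lemma 1.** *For every tariff $L$ and every finitely supported strategy $\pi$,*
$$R_L([\pi])=\max_{\phi\in\Phi_L}B_\phi(\pi).$$

Under $(A_1)$, every segment of beliefs therefore has a function in $\Phi_L$ that is not affine on it. Countably many functions serve all segments, and their weighted sum is strictly convex. □

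### 3.3. Binary state spaces

With two states we identify a belief with a number in $[0,1]$. For $\pi\in\Pi(t)$, define
$$G_\pi(z):=\int(\nu-z)_+\,\pi(d\nu)-(t-z)_+ .$$
This is the value of $\pi$ to someone who may buy a unit bet at the price $z$. It is continuous and nonnegative in $z$. A *cover* of an interval $I$ is a finite family of strategies $\pi_i$, at arbitrary priors, and weights $\lambda_i>0$ such that $\sum_i\lambda_iG_{\pi_i}\ge1$ on $I$. Let $W(I)$ be the infimum of $\sum_i\lambda_iC(\pi_i)$ over covers.

$(A_2)$ COSTLY COVERAGE: $W(I)>0$ for every nondegenerate compact interval $I\subset(0,1)$.

**Theorem 2.** *With two states, a robust scoring rule exists if and only if $(A_2)$ holds.*

The link with scoring rules is Taylor's formula for convex functions (see Liese and Vajda, 2006). If $f:[0,1]\to\mathbb R$ is convex and the measure $m$ is its second derivative on $(0,1)$, then expanding at the prior and integrating against $\pi$ gives
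$$B_f(\pi)\ge\int G_\pi\,dm,\qquad\text{with equality if }f\text{ is continuous}.\tag{2}$$
Any gap is due to upward jumps of $f$ at the endpoints. Integrating a cover against $m$, we obtain
$$B_f\le C\quad\Longrightarrow\quad W(I)\ge m(I).\tag{3}$$
For a posterior-separable cost, take $f=-K$. Strict convexity gives $m(I)>0$, and Tsakas's theorem follows.

The criterion also settles smooth costs that are separable in the wider, prior-dependent sense of Caplin, Dean and Leahy (2022).

**Proposition 1.** *With two states, let $C(\pi)=\int D(\nu,t)\,\pi(d\nu)$ for $\pi\in\Pi(t)$, where $D$ is twice continuously differentiable on $[0,1]^2$, zero on the diagonal and positive elsewhere. A robust scoring rule exists if and only if $k(t):=\partial_\nu^2D(t,t)$ vanishes identically on no nondegenerate interval.*

For instance, $D=(\nu-t)^4$ admits no robust rule. Adding $(t-\frac12)^2(\nu-t)^2$ restores existence, even though every quadratic rule still induces learning at $t=\frac12$.

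## 4. Multinomial beliefs

### 4.1. Posterior-separability is not sufficient

**Theorem 3.** *For every finite $\Omega$ with at least three states, there is a posterior-separable cost, with $K$ continuous on $\Delta$ and infinitely differentiable at full-support beliefs, under which every proper scoring rule makes learning strictly profitable at some full-support prior. The same conclusion holds for bounded rules that are required to be proper only at full-support beliefs.*

SKETCH OF THE PROOF. Let $x$ and $y$ be the probabilities of two of the states. Set $\theta:=11/10$ and $\varepsilon:=1/40$, and define
$$a(x):=\sqrt x,\qquad b(y):=\sqrt y\,\Big(1+\frac{\sin\log y}{10}\Big),\qquad \chi(w):=\int_0^{w_+}s^8e^{-1/s}\,ds,$$
with $b(0):=0$. Take a random variable $Z$ with mean one and a smooth density that is positive exactly on $(1/\theta,\theta)$. Then $M(u,v):=\mathbb E\min\{u,Zv\}$ is a smoothed minimum. With three states our cost is generated by $K=-f$, where
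$$f(x,y):=-M\big(a(x),b(y)\big)+\varepsilon\chi\big(a(x)-\theta b(y)\big)+\varepsilon\chi\big(b(y)-\theta a(x)\big).\tag{4}$$
In $(0,1)^2$, let $\Gamma_1$ be the curve $a(x)=\theta b(y)$ and $\Gamma_2$ the curve $b(y)=\theta a(x)$. For $0<\tau\le1$, let $T_\tau:=\{(x,y):x,y>0,\ x+y<\tau\}$.

**Lemma 2.** *The function $f$ is continuous and strictly convex on $\overline{T_1}$, and smooth on $(0,1)^2$. Moreover, $f_{xx}=0$ on $\Gamma_1$ and $f_{yy}=0$ on $\Gamma_2$.*

A rule that deters learning can have no more curvature than $f$. It must therefore have one constant partial derivative along each curve. Both curves approach the origin with oscillating slopes, and this turns out to be incompatible with finite payments there.

**Lemma 3.** *Let $g$ be continuous on $\overline{T_\tau}$ and strictly convex on $T_\tau$. If $f-g$ is convex on $T_\tau$, then $g$ has no subgradient at the origin.*

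In particular, Lemma 2 of Tsakas (2018), whose extension he identifies as the obstacle, is false in dimension two. □

This cost also explains why shifts belong in $(A_1)$. Integrating $-K$ against the effects shows that a plan without shifts that has effect $[\pi]$ costs at least $C(\pi)$. So learning and forgetting alone replicate nothing for free, and yet no robust rule exists.

### 4.2. Reduction to pairs of states

Let $E$ be a pair of states. Write $\mu^E:=\mu(\cdot\mid E)$, and let $\mu^E$ be uniform on $E$ if $\mu(E)=0$. If $\pi\in\Pi(\mu)$ and $\mu(E)>0$, define $\pi^E\in\Pi(\mu^E)$ by
$$\langle h,\pi^E\rangle:=\frac1{\mu(E)}\int\nu(E)\,h(\nu^E)\,\pi(d\nu)$$
for all continuous $h$. This is the distribution of posteriors that the same experiment produces for a subject who knows $E$.

$(A_3)$ BOUNDED CONDITIONING: There is $N\in(0,\infty)$ such that $\mu(E)\,C(\pi^E)\le N\,C(\pi)$ for all such $E$, $\mu$ and $\pi$.

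**Proposition 2.** *Let $\Omega$ be finite and assume $(A_3)$. A robust scoring rule exists if and only if the restriction of $C$ to each pair of states satisfies $(A_2)$, and it can then be chosen bounded. In particular, posterior-separability and $(A_3)$ together imply existence.*

## 5. Costs that are concave in the prior

Now let $\Omega$ be a Polish space with at least two points, and let $\Delta$ be its set of Borel probability measures with the weak topology. Each $S_r$ is a bounded Borel function. We consider rules whose expected score is continuous, which is no restriction when $\Omega$ is finite. Definition 1 is unchanged.

An *experiment* $\sigma=(\sigma_\omega)_{\omega\in\Omega}$ is a Markov kernel into a Polish signal space. At the prior $\mu$ it generates a strategy in $\Pi(\mu)$, whose cost we denote by $c(\mu,\sigma)$. Every $\pi\in\Pi(\mu)$ arises in this way, by disintegrating $\pi(d\nu)\nu(d\omega)$ with respect to $\omega$.

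$(A_4)$ CONCAVITY IN THE PRIOR: For each $\sigma$, the function $c(\cdot,\sigma)$ is Borel, and $c(\mu,\sigma)\ge\int c(\nu,\sigma)\,\rho(d\nu)$ for all $\mu$ and all $\rho\in\Pi(\mu)$.

In words, free news received in advance does not raise the expected cost of a given experiment. For finite $\Omega$ this is ordinary concavity, a property also considered by Bloedel and Zhong (2021) and Müller-Itten et al. (2023). Mutual information satisfies it. On a finite state space, so does the lowest price of generating $\pi$ from a fixed price list for experiments. Indeed, two experiments that generate the same strategy at $\mu$ also do so at every prior supported within the support of $\mu$.

Let $e_{\omega\omega'}:=\frac12\delta_\omega+\frac12\delta_{\omega'}$. For $\omega\ne\omega'$, define the lowest cost per unit of variance at this prior:
$$\kappa(\omega,\omega'):=\inf\left\{\frac{C(\pi)}{\operatorname{Var}_\pi\big(\nu(\{\omega\})\big)}:\ \pi\in\Pi(e_{\omega\omega'})\text{ informative}\right\}.$$

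**Theorem 4.** *Let $\Omega$ be Polish and assume $(A_4)$.*

*(i) A robust scoring rule with a continuous expected score exists if and only if every pair of distinct states has a neighborhood in $\Omega\times\Omega$ on which $\kappa$ is bounded away from zero. The rule can then be chosen to pay in $[0,1]$.*

*(ii) If $\Omega$ is finite, a robust scoring rule exists if and only if $\kappa^*:=\min_{\omega\ne\omega'}\kappa(\omega,\omega')>0$. The quadratic rule $\phi(\mu)=\beta\lVert\mu\rVert^2$ is robust if $0<\beta<\kappa^*/8$, and is not robust if $\beta>\kappa^*/2$. Neither constant can be improved.*

SKETCH OF THE PROOF. A robust rule may have very irregular curvature. However, its benefit averaged over all priors on two states is at least a fixed multiple of the variance at the fifty-fifty prior. Concavity turns this into a lower bound on $\kappa$. For the converse, we add up weighted quadratic rules, each of which asks for the odds between two small sets of states. □

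## 6. Discussion

**Other related literature.** The proof of Theorem 1 follows the pattern of separation and countable summation used in arbitrage theory by Kreps (1981). The proof of Theorem 2 adapts Howroyd's (1995) Hahn–Banach proof of Frostman's lemma, and uses the representation of binary scoring rules as mixtures of bets (Schervish, 1989). Johansen (1974) and Bronshtein (1978) showed that convex functions of several variables can have very few convex summands, and Theorem 3 exploits rigidity of this kind. Scores built from conditional probabilities appear in Dawid, Lauritzen and Parry (2012). The symmetry between priors and thresholds used in Appendix C is recorded by Reid and Williamson (2011). Denti, Marinacci and Rustichini (2022) study how costs of experiments relate to costs of posteriors.

**Unknown costs.** By the halving argument of Section 2, a family of costs on a finite state space has a common robust rule if and only if its pointwise infimum has a robust rule. Theorems 1 and 2 therefore cover this case too. Suppose instead that the cost is random, and almost surely satisfies $(A_4)$ and admits a robust rule. If $\Omega$ is finite and $\kappa^*$ is measurable, the quadratic rule is exactly robust on the event $\{\kappa^*>8\beta\}$. The probability of this event tends to one as $\beta\downarrow0$.

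**Scope.** The proofs of Theorems 1 and 2 are not constructive, and Theorem 1(i) requires a search over tariffs. The rules in Theorem 4 are explicit. For infinite state spaces we have no characterization without $(A_4)$ and continuity of the expected score.

## A. Proofs of Section 3

### A.1. Intermediate results

**Proof of Lemma 1.** Each $\phi\in\Phi_L$ is continuous, and its integral against the effect of a move is at most the price of that move. For learning this is $B_\phi\le C$, for forgetting it is Jensen's inequality, and for a shift it is the subgradient inequality at the destination. Hence $B_\phi(\pi)\le R_L([\pi])$. It remains to attain equality.

STEP 1: Let $\mathcal M$ be the vector space of finitely supported signed measures on $\Delta$ with total mass zero. Shifts alone produce every element of $\mathcal M$, so $R_L$ is finite there. It is also nonnegative, positively homogeneous and subadditive. By the Hahn–Banach theorem, there is a linear functional $\ell\le R_L$ on $\mathcal M$ with $\ell([\pi])=R_L([\pi])$. Fix $\mu_0\in\Delta$ and put $\phi(\mu):=\ell(\hat\mu-\hat\mu_0)$. Then $\ell(m)=\langle\phi,m\rangle$ on $\mathcal M$, so $B_\phi(\pi)=R_L([\pi])$.

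STEP 2: Forgetting is free, so $-B_\phi(\rho)=\ell(-[\rho])\le0$ for finitely supported $\rho$. Thus $\phi$ is convex. The price of a shift gives $\phi(\mu)-\phi(\nu)\le L(\mu)\lVert\mu-\nu\rVert$. In other words, $\mu$ minimizes $\phi+L(\mu)\lVert\cdot-\mu\rVert$ over $\Delta$. The subdifferential of a sum of proper convex functions, one of which is finite everywhere, is the sum of the subdifferentials (Rockafellar, 1970, Theorem 23.8). Hence $\phi$ has a subgradient of norm at most $L(\mu)$ at $\mu$. In particular, $\phi$ is continuous.

STEP 3: Let $\rho$ be any strategy. Partition $\Delta$ into finitely many Borel cells of diameter at most $\eta$. For each cell of probability $\lambda_j>0$, let $\rho_j$ be the conditional distribution and $\nu_j$ its mean. The strategy $\rho':=\sum_j\lambda_j\hat\nu_j$ satisfies
$$[\rho']=[\rho]-\sum_j\lambda_j[\rho_j].$$
Therefore $B_\phi(\rho')\le R_L([\rho'])\le C(\rho)$. As $\eta\to0$, uniform continuity of $\phi$ gives $B_\phi(\rho)\le C(\rho)$. Hence $\phi\in\Phi_L$. □

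### A.2. Proof of Theorem 1: Main characterization

NECESSITY. If $S$ is robust, the vector $S_r$ is a subgradient of $\phi$ at $r$. Thus $\phi\in\Phi_L$ for $L(r):=1+\lVert S_r\rVert$. If $S$ is bounded, a small positive multiple of $\phi$ lies in $\Phi_L$ for $L\equiv1$. In both cases, Lemma 1 and strict convexity give $(A_1)$.

SUFFICIENCY. Assume $(A_1)$ under $L$. By Lemma 1, the open sets $\{(\mu,\nu):B_\phi(\pi_{\mu\nu})>0\}$, for $\phi\in\Phi_L$, cover the pairs of distinct beliefs. These pairs form a separable metric space, so there is a countable subcover, given by $\phi_1,\phi_2,\dots$.

Normalize $\phi_n(\mu_0)=0$. The subgradient bounds imply
$$-\sqrt2\,L(\mu_0)\le\phi_n(\mu)\le\sqrt2\,L(\mu).$$
Hence $\phi:=\sum_n2^{-n}\phi_n$ is finite and convex. The same weighted sum of subgradients at $\mu$ is a subgradient of $\phi$ of norm at most $L(\mu)$. The uniform lower bound permits termwise integration, so $B_\phi=\sum_n2^{-n}B_{\phi_n}\le C$.

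Finally, $B_\phi(\pi_{\mu\nu})>0$ whenever $\mu\ne\nu$, so $\phi$ is strictly convex. Thus $\phi/2$ defines a robust rule. If $L\equiv1$, the payments (1) are bounded. □

### A.3. Proof of Theorem 2: Two states

Necessity is (3) with $f=\phi$. For sufficiency, fix a nondegenerate compact interval $I\subset(0,1)$. For continuous $h:I\to\mathbb R$, put
$$p(h):=\inf\Big\{\lambda_0+\sum_i\lambda_iC(\pi_i):\ \lambda_0+\sum_i\lambda_iG_{\pi_i}\ge h\text{ on }I\Big\},$$
where $\lambda_0\ge0$ and the sums run over finite, possibly empty, families with $\lambda_i>0$. This functional is finite, nonnegative and sublinear.

Consider a family that is feasible for $h=1$. Either $\lambda_0\ge1$, or the weights $\lambda_i/(1-\lambda_0)$ form a cover. Therefore $\min\{1,W(I)\}\le p(1)\le1$.

Choose a linear functional $\ell\le p$ with $\ell(1)=p(1)$. It is positive, because $p(h)=0$ when $h\le0$. By the Riesz representation theorem it is a measure $m_I$ on $I$. This measure has mass in $(0,1]$ and satisfies $\int G_\pi\,dm_I\le p(G_\pi)\le C(\pi)$ for all $\pi$.

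Enumerate such intervals with rational endpoints as $I_1,I_2,\dots$, and put
$$m:=\sum_n2^{-n}m_{I_n},\qquad\phi(t):=\int(t-z)_+\,m(dz).$$
The measure $m$ is finite and charges every nondegenerate interval in $[0,1]$. So $\phi$ is Lipschitz and strictly convex, and $B_\phi(\pi)=\int G_\pi\,dm\le C(\pi)$. Hence $\phi/2$ is robust. □

### A.4. Proof of Proposition 1: Smooth costs

Note that $\partial_\nu D(t,t)=0$ and $k(t)\ge0$ for $t\in(0,1)$.

Suppose that $k=0$ on a nondegenerate compact interval $I\subset(0,1)$. Divide $I$ into $n$ pieces of length $h$, with $n$ large. At each of the $n+1$ grid points $t_j$, take the coin flip between $t_j-h$ and $t_j+h$. Its curve $G$ is a tent of height $h/2$, so these strategies with weights $2/h$ cover $I$. By Taylor's theorem each costs $o(h^2)$, uniformly in $j$. The total cost is $(n+1)(2/h)\,o(h^2)\to0$, and $(A_2)$ fails.

Otherwise, every such $I$ contains a nondegenerate compact interval $J$ on which $k>0$. Take $f$ with $f''=\mathbf 1_J$, and let
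$$d(\nu,t):=f(\nu)-f(t)-f'(t)(\nu-t)\le\tfrac12(\nu-t)^2.$$
Near a point off the diagonal, $D$ is bounded away from zero. Near a diagonal point outside $J\times J$, we have $d=0$. Near a diagonal point in $J\times J$, $D$ is at least a positive multiple of $(\nu-t)^2$. By compactness, $\eta d\le D$ on $[0,1]^2$ for some $\eta>0$. Thus $B_{\eta f}\le C$, and (3) gives $W(I)\ge\eta|J|>0$. Theorem 2 completes the proof. □

## B. Proofs of Section 4

### B.1. Intermediate results

**Proof of Lemma 2.** STEP 1: Differentiation gives
$$b'(y)=y^{-1/2}\Big(\frac12+\frac{\sin\log y}{20}+\frac{\cos\log y}{10}\Big),\qquad b''(y)=-y^{-3/2}\Big(\frac14+\frac{\sin\log y}{8}\Big).$$
Thus, for $h\in\{a,b\}$ and $s\in(0,1]$, we have $h(s)\le1.1\sqrt s$, $\sqrt s\,h'(s)\in[\frac13,\frac23]$ and $-s^{3/2}h''(s)\in[\frac18,\frac38]$. Since $h(1)=1$, it follows that
$$0<h\le1,\qquad h'>0>h'',\qquad h\,|h''|\le4(h')^2,\qquad (h')^2\le4|h''|.\tag{B.1}$$
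The function $\chi$ is smooth on $\mathbb R$. On $(0,1]$ it satisfies
$$w\chi''(w)\ge8\chi'(w)>0,\qquad\varepsilon\theta^2\chi''(w)\le9\varepsilon\theta^2/e<\tfrac18.\tag{B.2}$$

The function $M$ is continuous and concave. It is smooth for $u,v>0$, because $M(u,v)=v\,\mathbb E\min\{u/v,Z\}$ and $Z$ has a smooth density. It equals $v$ when $u\ge\theta v$, and equals $u$ when $v\ge\theta u$. Between these regions, both $M_u=\Pr(Z>u/v)$ and $M_v=\mathbb E(Z\mathbf 1_{Z<u/v})$ are positive. The continuity and smoothness of $f$ follow.

STEP 2: We examine the Hessian on $(0,1)^2$. Strictly between the two curves, $f=-M(a,b)$. By concavity of $M$, its Hessian dominates $\operatorname{diag}(M_u|a''|,M_v|b''|)$, and so is positive definite.

Where $w:=a-\theta b>0$, we have $f=-b+\varepsilon\chi(w)$. Since $w\le a$, (B.1) and (B.2) give $\chi'|a''|\le\frac12\chi''(a')^2$. Therefore
$$\begin{aligned}
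f_{xx}&=\varepsilon\big(\chi''(a')^2-\chi'|a''|\big)\ge\tfrac12\varepsilon\chi''(a')^2>0,\\
f_{yy}&=|b''|+\varepsilon\big(\theta^2\chi''(b')^2+\theta\chi'|b''|\big)\ge\tfrac14(b')^2,\\
f_{xy}&=-\varepsilon\theta\chi''a'b'.
\end{aligned}$$
The determinant is at least $\varepsilon\chi''(a'b')^2(\frac18-\varepsilon\theta^2\chi'')>0$. Letting $w\downarrow0$ shows that the Hessian on $\Gamma_1$ is $\operatorname{diag}(0,|b''|)$.

Exchanging the roles of $a$ and $b$, the Hessian is positive definite where $b>\theta a$, and equals $\operatorname{diag}(|a''|,0)$ on $\Gamma_2$.

STEP 3: A horizontal line meets $\Gamma_1$ at most once, and a vertical line meets $\Gamma_2$ at most once. So along any segment in $(0,1)^2$, the second derivative of $f$ is positive except at one point at most.

On the axes, $f(x,0)=\varepsilon\chi(a(x))$ and $f(0,y)=\varepsilon\chi(b(y))$. These are strictly convex, by the estimate used for $f_{xx}$. Every segment in $\overline{T_1}$ either lies on an axis or has its relative interior in $(0,1)^2$. By continuity, $f$ is strictly convex on $\overline{T_1}$. □

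**Proof of Lemma 3.** Within $T_\tau$, parametrize $\Gamma_1$ and $\Gamma_2$ respectively by
$$X(y):=\big(\theta^2b(y)^2,\ y\big),\qquad Y(y):=\big(\theta^{-2}b(y)^2,\ y\big).$$
All coordinates have positive derivatives. Thus each curve is connected within $T_\tau$, and tends to the origin as $y\downarrow0$.

STEP 1: We show that $g_x$ is constant along $X$. The convex functions $g$ and $f-g$ have a differentiable sum. Hence $g$ is differentiable on $T_\tau$ and, being convex, continuously differentiable.

Let $g^\eta$ and $f^\eta$ be mollifications with a common nonnegative kernel of radius $\eta$. On any closed disc in $T_\tau$ and for small $\eta$, we have $0\preceq\nabla^2g^\eta\preceq\nabla^2f^\eta$. The first column of a positive semidefinite matrix $H$ has squared norm at most $H_{11}\operatorname{tr}H$. Consequently,
$$\lVert\nabla g^\eta_x\rVert^2\le f^\eta_{xx}\,\operatorname{tr}\nabla^2f^\eta .$$
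Letting $\eta\to0$, we find that $g_x$ is Lipschitz on the disc, with constant at most the maximum of $(f_{xx}\operatorname{tr}\nabla^2f)^{1/2}$ there.

Now shrink the disc around a point of $\Gamma_1$. By Lemma 2 the constant tends to zero, so $g_x$ is differentiable at that point with derivative zero. Hence $g_x(X(y))$ is constant. In the same way, $g_y(Y(y))$ is constant.

STEP 2: Subtract an affine function from $g$ so that both constants and $g(0,0)$ are zero. We may then write
$$\nabla g(Y(y))=(-p(y),0),\qquad\nabla g(X(y))=(0,-q(y)).$$
Monotonicity of the gradient makes $p$ and $q$ nonincreasing. They therefore have limits $p_0,q_0\in(-\infty,\infty]$ as $y\downarrow0$. For small $y$, the point $Y(y)$ lies strictly to the left of $X(y)$ on a horizontal segment in $T_\tau$. Strict convexity gives $p(y)>0$, and thus $p_0>0$.

Write $Y_1$ for the first coordinate of $Y$. By l'Hôpital's rule,
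$$\frac{g(Y(y))}{Y_1(y)}\to-p_0,\qquad\frac{g(X(y))}{y}\to-q_0.\tag{B.3}$$

STEP 3: Suppose that $g$ has a subgradient at the origin. Then $g(x,y)/(x+y)$ is bounded below. On both curves $x/y$ is bounded above and away from zero, so (B.3) shows that $p_0$ and $q_0$ are finite. Passing to the limit in the tangent-plane inequalities along the two curves yields
$$g(x,y)\ge-p_0x\quad\text{and}\quad g(x,y)\ge-q_0y\qquad\text{on }T_\tau.\tag{B.4}$$

Let $y\downarrow0$ through values with $\sin\log y=1$. Then $Y(y)=(y,y)$, so (B.3) and the second inequality in (B.4) give $p_0\le q_0$.

Next let $y\downarrow0$ through values with $\sin\log y=-1$. Then $X(y)=(0.9801\,y,\,y)$, so (B.3) and the first inequality give $q_0\le0.9801\,p_0$. Together these contradict $0<p_0<\infty$. □

### B.2. Proof of Theorem 3: Non-existence

Write a belief as $(\mu_1,\dots,\mu_n)$, with $n\ge3$, and put
$$K(\mu):=-f(\mu_1,\mu_2)-\sum_{j\ge4}\mu_j^2 .$$
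The coordinates other than $\mu_3$ determine $\mu$. So by Lemma 2, $K$ is strictly concave and has the stated regularity.

For either kind of rule in the theorem, let $\phi(\mu):=\sup_r\mathbb E_\mu(S_r)$. This function is continuous and subdifferentiable on $\Delta$. For a bounded rule, the reason is that the formula defines a finite convex function on $\mathbb R^\Omega$. It is also strictly convex on the full-support beliefs.

Suppose that learning is not strictly profitable at any full-support prior. Considering strategies with two full-support posteriors, we see that $\phi+K$ is concave on the full-support beliefs. Fix $\mu_j=1/n$ for $j\ge4$, and let $g(\mu_1,\mu_2)$ be the restriction of $\phi$ to this slice. Then $g$ satisfies the hypotheses of Lemma 3 with $\tau=3/n$. But $g$ inherits a subgradient at the origin from $\phi$, a contradiction. □

### B.3. Proof of Proposition 2: Pairs of states

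A robust rule restricts to a robust rule on each pair, so necessity follows from Theorem 2. Conversely, that theorem gives each pair $E$ a bounded robust rule $S^E$, with expected score $\phi^E$. Define
$$S_r(\omega):=\sum_{E\ni\omega}S^E_{r^E}(\omega),\qquad\text{so that}\qquad\mathbb E_\mu(S_r)=\sum_E\mu(E)\,\mathbb E_{\mu^E}\big(S^E_{r^E}\big).$$
A report $r$ is optimal exactly when $r^E=\mu^E$ for all $E$ with $\mu(E)>0$. This implies $\mu(\omega)r(\omega')=\mu(\omega')r(\omega)$ for all $\omega,\omega'$. Summing over $\omega'$ gives $r=\mu$, so $S$ is proper. Moreover, for $\pi\in\Pi(\mu)$,
$$B_\phi(\pi)=\sum_{E:\,\mu(E)>0}\mu(E)\,B_{\phi^E}(\pi^E)\le\binom{|\Omega|}{2}N\,C(\pi).$$
A small positive multiple of $S$ is therefore robust. The last claim follows from (3). □

## C. Proofs of Section 5

### C.1. Intermediate results

Let two hypotheses have prior probabilities $t$ and $1-t$, and signal distributions $P$ and $Q$ with densities $p$ and $q$ relative to a common measure. Let $\pi_t$ be the distribution of the posterior probability of the first hypothesis, and $V(t)$ its variance. For $0<t<1$, with $0/0:=0$, Bayes' rule gives
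$$V(t)=t(1-t)-\int\frac{t(1-t)pq}{tp+(1-t)q}=t^2(1-t)^2\int\frac{(p-q)^2}{tp+(1-t)q}.\tag{C.1}$$
Put
$$\Lambda(P,Q):=V(\tfrac12)=\frac18\int\frac{(p-q)^2}{p+q}.$$
This is a multiple of Le Cam's divergence. Like every $f$-divergence it is jointly convex: its value at a mixture of pairs $(P,Q)$ is at most the average of its values (see Liese and Vajda, 2006).

Since $t(1-t)(p+q)\le tp+(1-t)q\le p+q$, we have
$$8t^2(1-t)^2\Lambda(P,Q)\le V(t)\le8t(1-t)\Lambda(P,Q).\tag{C.2}$$

**Lemma C1.** *If $\varphi:[0,1]\to\mathbb R$ is convex and continuous, with second derivative $m$, then*
$$\int_0^1B_\varphi(\pi_t)\,dt=\frac12\int V(1-z)\,m(dz)\ge4\Lambda(P,Q)\int z^2(1-z)^2\,m(dz).$$

PROOF. We have
$$G_{\pi_t}(z)=\int\big(t(1-z)p-(1-t)zq\big)_+-(t-z)_+=G_{\pi_{1-z}}(1-t).$$
For any $\pi$, the integral of $G_\pi$ over $[0,1]$ is half the variance of $\pi$. Hence $\int_0^1G_{\pi_t}(z)\,dt=V(1-z)/2$. Now apply (2), Tonelli's theorem and (C.2). □

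### C.2. Proof of Theorem 4(i): Polish state spaces

NECESSITY. Let $\phi$ be the continuous expected score of a robust rule. Fix $\omega\ne\omega'$, and put $\mu_t:=t\delta_\omega+(1-t)\delta_{\omega'}$ and $\varphi(t):=\phi(\mu_t)$. This function is strictly convex and Lipschitz. Let $m$ be its second derivative.

For any experiment $\sigma$, apply $(A_4)$ with $t$ uniformly distributed, then robustness, and then Lemma C1:
$$c(e_{\omega\omega'},\sigma)\ge\int_0^1c(\mu_t,\sigma)\,dt\ge4\Lambda(\sigma_\omega,\sigma_{\omega'})\int z^2(1-z)^2\,m(dz).$$
Integrating by parts twice, we conclude that
$$\kappa(\omega,\omega')\ge4\int z^2(1-z)^2\,m(dz)=8\int_0^1(1-6z+6z^2)\,\phi(\mu_z)\,dz.$$
The middle expression is positive, and the last is continuous in $(\omega,\omega')$. This gives the required local bound.

SUFFICIENCY. STEP 1: Fix a compatible metric $d$ and a countable base of $\Omega$ that is closed under finite intersections. Call $U\times U'$ *good* if $U$ and $U'$ are disjoint nonempty basic sets and $\inf_{U\times U'}\kappa>0$. By hypothesis, the good rectangles form a base of the complement of the diagonal. Nonempty intersections of two good rectangles are good.

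For each good rectangle and each integer $k\ge1$, form the pair of functions
$$u:=\min\{1,k\,d(\cdot,\Omega\setminus U)\},\qquad w:=\min\{1,k\,d(\cdot,\Omega\setminus U')\}.$$
Enumerate these pairs as $(u_n,w_n)_{n\ge1}$. Let $\kappa_n\in(0,1]$ be a lower bound for $\kappa$ on the corresponding rectangle. Note that $u_n+w_n\le1$.

Write $r(u):=\int u\,dr$. Put $t_n(r):=r(u_n)/r(u_n+w_n)$, or $\frac12$ if the denominator vanishes. Define
$$S^n_r:=-\big(1-t_n(r)\big)^2u_n-t_n(r)^2\,w_n,\qquad S:=1+\sum_n2^{-n-3}\kappa_nS^n.$$
The payments of $S$ lie in $[0,1]$. Completing the square gives
$$\mathbb E_\mu(S^n_r)=\phi_n(\mu)-\mu(u_n+w_n)\big(t_n(r)-t_n(\mu)\big)^2,\qquad\phi_n(\mu):=-\frac{\mu(u_n)\mu(w_n)}{\mu(u_n+w_n)}.$$
So truthful reporting is optimal. The expected score $\phi$ is continuous, as a uniformly convergent sum of continuous functions.

STEP 2: Suppose that $r$ is also optimal at $\mu$. Then $\mu(u_n)r(w_n)=r(u_n)\mu(w_n)$ for every $n$. Letting $k\to\infty$ shows that $\mu\otimes r$ and $r\otimes\mu$ agree on good rectangles.

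By inclusion–exclusion they agree on finite unions of good rectangles. They therefore agree on all open sets, and hence all Borel sets, that avoid the diagonal. They agree on subsets of the diagonal by symmetry. Thus $\mu\otimes r=r\otimes\mu$, and taking marginals gives $r=\mu$. So $S$ is proper.

STEP 3: Let $\sigma$ generate $\pi$ at $\mu$. We claim that $\kappa_nB_{\phi_n}(\pi)\le4C(\pi)$. Put $\alpha:=\mu(u_n)$, $\alpha':=\mu(w_n)$ and $\gamma:=\min\{\alpha,\alpha'\}$. If $\gamma=0$, then $\phi_n$ vanishes at the prior and at almost every posterior, and the claim is trivial.

Otherwise, define the probability measures
$$\xi:=\frac{u_n\,\mu}{\alpha},\qquad\xi':=\frac{w_n\,\mu}{\alpha'},\qquad P:=\int\sigma_\omega\,\xi(d\omega),\qquad Q:=\int\sigma_\omega\,\xi'(d\omega).$$
Take the densities $p,q$ relative to the unconditional distribution of the signal. The posterior $\nu$ then satisfies $\nu(u_n)=\alpha p$ and $\nu(w_n)=\alpha'q$. With $t:=\alpha/(\alpha+\alpha')$, (C.1) and (C.2) give
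$$B_{\phi_n}(\pi)=(\alpha+\alpha')V(t)\le8\gamma\,\Lambda(P,Q).$$

On the other hand, $\mu\ge\gamma(\xi+\xi')$. So $\mu$ is the mean of the following random belief. With probability $2\gamma$, draw $(\omega,\omega')$ from $\xi\otimes\xi'$ and take $e_{\omega\omega'}$. With the remaining probability, if any, take the normalization of $\mu-\gamma(\xi+\xi')$. By $(A_4)$, nonnegativity of costs and joint convexity of $\Lambda$,
$$C(\pi)\ge2\gamma\kappa_n\iint\Lambda(\sigma_\omega,\sigma_{\omega'})\,\xi(d\omega)\,\xi'(d\omega')\ge2\gamma\kappa_n\,\Lambda(P,Q).$$
This proves the claim.

Summing over $n$ yields $B_\phi\le C/2$. Since $S$ is proper and bounded, $0<B_\phi(\pi)<\infty$ for informative $\pi$. Hence $S$ is robust. □

### C.3. Proof of Theorem 4(ii): Quadratic scoring rules

The first assertion is part (i) for a finite space. Now let $\phi(\mu)=\beta\lVert\mu\rVert^2$, so that $B_\phi(\pi)=\beta\sum_\omega\operatorname{Var}_\pi(\nu(\omega))$. Let $\sigma$ generate an informative $\pi$ at $\mu$, and put
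$$\Sigma:=\sum_\omega\sum_{\omega'\ne\omega}\mu(\omega)\mu(\omega')\,\Lambda(\sigma_\omega,\sigma_{\omega'}).$$
Apply (C.2) to each state $\omega$ with $0<\mu(\omega)<1$ against its complement, and use convexity of $\Lambda$. This gives $0<B_\phi(\pi)\le8\beta\Sigma$.

Since $\mu=\sum_{\omega,\omega'}\mu(\omega)\mu(\omega')e_{\omega\omega'}$, axiom $(A_4)$ gives $C(\pi)\ge\kappa^*\Sigma$. So the rule is robust if $0<\beta<\kappa^*/8$. At the prior $e_{\omega\omega'}$ the benefit is $2\beta\operatorname{Var}_\pi(\nu(\omega))$, so the rule is not robust if $\beta>\kappa^*/2$.

Both constants are sharp already with two states. For the first, take
$$c(t,\sigma):=2\min\{t,1-t\}\,\Lambda(P,Q),$$
where $P$ and $Q$ are the two signal distributions. This cost depends only on the strategy generated, satisfies $(A_4)$, and has $\kappa^*=1$. Let $P=(\eta,1-\eta)$, $Q=(0,1)$ and $0<t<\frac12$. By (C.1), the ratio of benefit to cost tends to $8\beta(1-t)^2$ as $\eta\downarrow0$. Taking $t$ small shows that no $\beta>1/8$ is robust.

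For the second, take mutual information with natural logarithms. Pinsker's inequality gives $C(\pi)\ge2\operatorname{Var}_\pi(\nu)$ at every prior. Along small symmetric coin flips at $t=\frac12$, the ratio of cost to variance tends to $2$. Thus $\kappa^*=2$, and every positive $\beta<1=\kappa^*/2$ is robust. □
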